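# THE PRICE OF CAUSALITY IN LONG-TERM MEMORY COMPRESSION IS A SQUARE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent with bounded memory must discard parts of its history before it knows what it will be asked. The standard remedy, compressing already compressed memory again, multiplies the error at every round. We show that this accumulation is avoidable, and we determine the loss that remains. Suppose that chunks have $b$ bits and that, with *full access*, any collection of chunks can be reduced to $m$ of them, so that pooling reduced collections preserves the utility of every query within a factor $\alpha$. In other words, the utility has an $\alpha$-composable coreset. We give a deterministic *streaming* algorithm that preserves every query within $\alpha^2$ while storing $O(m^3b^3)$ chunks, however long the stream runs. The utility need not be submodular, and the set of queries may be infinite. The exponent is optimal: any factor below $\alpha^2$ can require $2^{\Omega(\sqrt b)}$ bits, even for randomized algorithms with arbitrary memory encodings. We also show that composable $\ell$-bit summaries, however they are written, can be replaced by $2\ell b$ original chunks with no further loss. The streaming algorithm takes exponential time. If pseudorandom generators exist, no polynomial-time selection algorithm has a comparable general guarantee.

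## 1 INTRODUCTION

Long-running language-model agents accumulate more history than they can keep. Anonymous (2026) separates two ways of compressing it. Under *full access*, the compressor sees the whole collection. Under *streaming* access, it sees each chunk once and cannot recover what it drops. In both cases the query comes afterwards, and a small context is then chosen from the retained memory. Their framework, SOMC, selects original chunks instead of rewriting them. Its streaming variant scores somewhat worse than its full-access variant, which they attribute to the cost of causality.

SOMC's streaming guarantee concerns a query-independent surrogate. It does not compare the retained memory with the full history on the query that is eventually asked. Two questions are therefore left open.

- $\mathcal Q1$: *Is anything lost by selecting original chunks instead of writing summaries?*
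- $\mathcal Q2$: *If full access preserves every future query within a factor $\alpha$, what factor can one pass achieve with comparable memory?*

The classical general answer to $\mathcal Q2$ is merge-and-reduce, which compresses blocks, then groups of compressed blocks, and so on. On $n$ chunks, $t$ rounds lose a factor $\alpha^t$ and store $O(tm\,n^{1/(t+1)})$ chunks. For fixed $\alpha>1$, either the loss or the memory grows with the age of the agent. We show that neither has to grow.

Our contributions are the following.

- **Selection matches rewriting.** Every composable summarizer can be replaced by a selector with the same loss and polynomially related size (Theorem 1).
- **One pass costs at most a square.** Every composable selector with loss $\alpha$ yields a deterministic streaming algorithm with loss $\alpha^2$. Its memory depends only on the selector's size and the chunk length (Theorem 2).
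- **The square is necessary.** A smaller loss needs superpolynomial memory, already for retrieving a single chunk (Theorem 3).
- **Limits of the reduction.** The number of retained chunks must depend on the chunk length. Under a standard assumption, the running time cannot be polynomial (Proposition 1).

## 2 RELATED WORK

### 2.1 CORESETS AND STREAMING OPTIMIZATION

Merge-and-reduce goes back to Bentley & Saxe (1980) and was applied to coresets by Agarwal et al. (2004). The closest work to ours is that of Indyk et al. (2014; 2020), who define composable coresets and observe that they give one-pass algorithms with loss $\alpha$ and $O(\sqrt{nm})$ stored items. To our knowledge, no earlier general conversion has both loss and memory independent of $n$. Feldman et al. (2010) study the opposite direction, from streaming algorithms to distributed ones.

Better conversions are known for structured problems. Cohen-Addad et al. (2025) and Wang et al. (2026) remove streaming overheads for $(1+\epsilon)$-coresets, in settings where the error of each round can be made small. Woodruff & Yasuda (2022) preserve absolute inner products in $\mathbb R^d$ within $O(\sqrt{d\log n})$ for polynomially bounded integer vectors. Makarychev et al. (2024) treat general convex hulls. For one fixed monotone submodular objective, the optimal one-pass ratio is $1/2$ (Badanidiyuru et al., 2014; Feldman et al., 2020). We assume no such structure.

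We borrow several tools. Our filter is the threshold rule of Badanidiyuru et al. (2014), and its weights double on mistakes, as in Littlestone & Warmuth (1994) and Clarkson (1995). Describing all rejected items through a few accepted ones resembles the container method (Balogh et al., 2015; Saxton & Thomason, 2015). Theorem 1 uses Clarkson's sampling argument in the form given by Gärtner & Welzl (2001). Theorem 3 uses the one-way Index problem (Kremer et al., 1999), and Proposition 1 uses key regression (Fu et al., 2006).

### 2.2 LONG-TERM MEMORY FOR LANGUAGE MODELS

Recursive summarization repeatedly rewrites a running memory (Wang et al., 2025). SOMC (Anonymous, 2026) and EMBER (Li et al., 2026) retain source text under a budget before the query is known. We study what these two approaches can guarantee in the worst case.

## 3 PRELIMINARY

### 3.1 MEMORY COMPRESSION SETTINGS

Let $\mathcal U$ be a known set of possible chunks, with $|\mathcal U|<2^b$. For chunks of at most $B_c$ tokens over a vocabulary $\Sigma$, we have $b=O(B_c\log|\Sigma|)$. The set of queries is arbitrary.

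- **Full access.** A compressor receives a set $Y\subseteq\mathcal U$ at once.
- **Streaming access.** Chunks $x_1,x_2,\ldots$ arrive in any order, possibly with repetitions. We write $X_t=\{x_1,\ldots,x_t\}$. Memory is the size of the whole state carried between arrivals. Computation within an update is unrestricted unless stated otherwise.

A streaming algorithm is a *selection algorithm* if it answers from a retained set $M_t\subseteq M_{t-1}\cup\{x_t\}$, where $M_0=\emptyset$. It may also keep auxiliary data, which counts toward its memory.

### 3.2 PROBLEM FORMULATION

A *utility* assigns a value $F(M;q)\ge0$ to each $M\subseteq\mathcal U$ and each query $q$, and is nondecreasing in $M$. The main example is the value of the best context within a token budget:

$$F(M;q)=\max\{f(S;q): S\subseteq M,\ c(S)\le B_q\}. \tag{1}$$

Here $f\ge 0$ is any function fixed in advance. It may, for example, reward chunks that are useful only together. A *retrieval utility* is the special case $F(M;q)=\max_{x\in M}r(x,q)$ for a score $r\ge0$, with $F(\emptyset;q)=0$.

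**Definition 1.** An *$(m,\alpha)$-selector*, for $m,\alpha\ge1$, maps every $Y\subseteq\mathcal U$ to a subset $C(Y)\subseteq Y$ of size at most $m$, such that for all $p$, all $Y_1,\ldots,Y_p\subseteq\mathcal U$ and all $q$,

$$F\Big(\bigcup_iY_i;q\Big)\le\alpha\,F\Big(\bigcup_iC(Y_i);q\Big). \tag{2}$$

The sets $Y_i$ may overlap. This is the composable coreset of Indyk et al. (2020, Definition 2.10), required for all queries at once.

For retrieval utilities, the case $p=1$ implies (2), so Definition 1 asks only that full-access compression be possible. For general utilities, $p=1$ is not enough. Suppose that $\mathcal U$ is split into pairs and that $F$ indicates whether some pair is complete. Two chunks then suffice with full access, but one pass needs $\Omega(|\mathcal U|)$ bits by the Index lower bound.

**Definition 2.** An *$(\ell,\alpha)$-summarizer*, for $\ell\ge1$, consists of arbitrary deterministic maps $E:2^{\mathcal U}\to\{0,1\}^\ell$ and $\mathrm{Dec}$ such that, for all $p$, all $Y_1,\ldots,Y_p\subseteq\mathcal U$ and all $q$,

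$$\frac1\alpha F\Big(\bigcup_iY_i;q\Big)\le \mathrm{Dec}\big(E(Y_1),\ldots,E(Y_p);q\big)\le F\Big(\bigcup_iY_i;q\Big). \tag{3}$$

A summary can be generated text or any other encoding. It need only support an estimate of the utility.

## 4 METHODOLOGY

### 4.1 OVERVIEW

We first turn a summarizer into a selector, and then turn a selector into a streaming algorithm.

Like merge-and-reduce, the streaming algorithm arranges the history in binary trees. The difference is that a node is never summarized from the summaries of its children. Each node filters the raw arrivals and computes a small *proxy* for everything its filter could have rejected. The proxy may contain chunks that never arrived, so it cannot be used to answer queries. The node's subtree is deleted only when we find a small set of real chunks that represents the proxy.

A discarded chunk is thus two compressions away from the retained memory, whatever its age. The main task is to show that suitable real chunks are found often enough.

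### 4.2 A SUBMODULAR OBJECTIVE THAT REFUTES SUMMARIES

Fix an $(m,\alpha)$-selector $C$, and let $\mathcal H$ be the set of its possible outputs. Then $|\mathcal H|\le(|\mathcal U|+1)^m\le2^{mb}$. For $h\in\mathcal H$, define

$$\mathrm{cl}(h)=\bigcup\{Y\subseteq\mathcal U: C(Y)=h\}.$$

By construction,

$$Y\subseteq\mathrm{cl}(C(Y))\qquad\text{for every }Y\subseteq\mathcal U. \tag{4}$$

A chunk outside $\mathrm{cl}(h)$ *refutes* $h$, since no collection containing it is compressed to $h$. Given nonnegative weights $w$ on $\mathcal H$, let

$$\varphi_w(I)=\sum_{h\in\mathcal H:\ I\not\subseteq\mathrm{cl}(h)}w(h). \tag{5}$$

This is a weighted coverage function, so it is monotone and submodular. We write $\varphi_w(x\mid I)=\varphi_w(I\cup\{x\})-\varphi_w(I)$. It serves as our query-independent objective.

### 4.3 FULL-ACCESS COMPRESSION BY SELECTION

Among any $\ell+1$ chunks, two different subsets have the same $\ell$-bit summary. This makes one of the chunks redundant given the others. Sampling turns the observation into a selector, as Appendix A shows.

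**Theorem 1 (Selection Matches Rewriting).** *Every utility with an $(\ell,\alpha)$-summarizer has a $(2\ell b,\alpha)$-selector.*

### 4.4 ONE-PASS COMPRESSION WITH STREAMING-REFUTE

Set

$$K=mb+2,\qquad \tau=\frac{|\mathcal H|}{mK}.$$

**Nodes.** The algorithm keeps a forest in which two roots of equal height receive a common parent, as in a binary counter. Leaves have height $0$, and a node keeps its height when its descendants are deleted. Each node $A$ stores a proxy $V_A\in\mathcal H$ and is of one of two kinds.

- An *active* node also stores a set $I_A$ of real chunks, called its witnesses. It keeps its two children or, if it is a leaf, its chunk $x_A$.
- A *retired* node also stores a replacement $h_A\in\mathcal H$ made of real chunks. It keeps nothing else.

**Weights.** A set $h\in\mathcal H$ *fools* an active node $A$ if

$$I_A\subseteq\mathrm{cl}(h)\qquad\text{but}\qquad V_A\not\subseteq\mathrm{cl}(h).$$

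Let $w_j(h)=2^k$, where $k$ is the number of currently active nodes of height $j$ that $h$ fools, and write $\varphi_j=\varphi_{w_j}$. The weights are recomputed from the forest when needed and are not stored.

**Claims.** Node $A$ *claims* the set

$$R(A)=\begin{cases}\mathrm{cl}(V_A)&\text{if $A$ is retired},\\ \{x_A\}&\text{if $A$ is an active leaf},\\ \mathrm{cl}(V_A)\cap\big(R(A')\cup R(A'')\big)&\text{if $A$ is active with children $A',A''$}.\end{cases}$$

**Algorithm 1** STREAMING-REFUTE

Start with an empty forest and empty filters $I_0,\ldots,I_{b-1}$. For each arriving chunk $x$:

1. Offer $x$ to every filter: for each $j$, add $x$ to $I_j$ if $\varphi_j(x\mid I_j)\ge\tau$.
2. If some root claims $x$, move on to the next arrival.
3. Create a leaf $A$ with $x_A=x$ and call SEAL$(A)$.
4. While two roots have equal height, give them a new parent $A$ and call SEAL$(A)$.

**Algorithm 2** SEAL$(A)$, for a new node $A$ of height $j$

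1. Let $G_A=\{z\in\mathcal U:\varphi_j(z\mid I_j)<\tau\}$ and $V_A=C(G_A)$.
2. Set $I_A=I_j$, reset $I_j$ to $\emptyset$, and mark $A$ active.
3. If $K$ nodes of height $j$ are now active:
   - Apply $C$ to the union of their witness sets, obtaining $h$.
   - Choose one of these nodes, $D$, that $h$ does not fool.
   - Retire $D$ with $h_D=h$. Delete its witnesses, its descendants and, if it is a leaf, its chunk.

Let $M_t$ consist of the chunks held in filters, witness sets, active leaves and replacements after $t$ arrivals. Proxies are auxiliary data, and the sets $G_A$ are not stored.

**Theorem 2 (STREAMING-REFUTE Guarantee).** *Let $F$ have an $(m,\alpha)$-selector. Then* STREAMING-REFUTE *is a deterministic selection algorithm that satisfies*

$$F(M_t;q)\ge\frac{1}{\alpha^2}F(X_t;q) \tag{6}$$

*for every stream, every time $t$ and every query $q$. Its entire state consists of $O(m^3b^3)$ chunks and fits in $O(m^3b^4)$ bits.*

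The proof is in Appendix B. By Theorem 1, an $(\ell,\alpha)$-summarizer also yields (6), with $O(\ell^3b^6)$ chunks.

## 5 OPTIMALITY AND APPLICATIONS

### 5.1 THE SQUARE IS NECESSARY

**Theorem 3 (Lower Bound).** *For every $\alpha>1$ and every integer $d\ge1$, there is a retrieval utility with $b=O(d^2)$ that has a $(b,\alpha)$-selector and the following property. Let $1\le\gamma<\alpha^2$. Suppose that a randomized one-pass algorithm, for every stream $X$ and every query $q$ given afterwards, outputs a number in $[F(X;q)/\gamma,\ F(X;q)]$ with probability at least $2/3$. Then it uses at least $2^d/144=2^{\Omega(\sqrt b)}$ bits.*

The proof is in Appendix C. The bound allows any encoding of the state. It covers selection algorithms, which can output $F(M_t;q)$.

Table 1: General conversions from an $(m,\alpha)$-selector to one pass over $n$ chunks.

| Method | Loss | Memory |
|---|---|---|
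| One round (Indyk et al., 2014) | $\alpha$ | $O(\sqrt{nm})$ chunks |
| Merge-and-reduce with $t$ rounds | $\alpha^t$ | $O(tm\,n^{1/(t+1)})$ chunks |
| **Theorem 2** | $\alpha^2$ | $O(m^3b^3)$ chunks, for every $n$ |
| **Theorem 3**, with $m=b$ | below $\alpha^2$ | $2^{\Omega(\sqrt b)}$ bits are necessary |

### 5.2 APPLICATIONS

SOMC's query-time objective adds a modular relevance term to a submodular term. When the submodular term is fixed in advance, we obtain a guarantee against the full history.

**Corollary 1.** *In (1), let costs be positive integers and let $f(S;q)=g(S)+\sum_{x\in S}r(x,q)$, with $g,r\ge0$. Suppose that the retrieval utility of $r$ has an $(m,\alpha)$-selector, and that $g$ has a one-pass $\rho$-approximation under budget $B_q$. Then $\mathrm{poly}(m,b,B_q)$ additional memory suffices to preserve $F$ within $\alpha^2+1/\rho$ on every query. If $g=0$, the factor is $\alpha^2$.*

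The proof is in Appendix D. Two further examples hold for any embedding $e:\mathcal U\to\mathbb R^d$, with no assumption on precision or conditioning.

- **Dense retrieval.** By John's theorem, every finite $Y\subset\mathbb R^d$ has a subset $Y'$ of at most $d(d+1)/2$ points with $\mathrm{conv}(\pm Y)\subseteq\sqrt d\,\mathrm{conv}(\pm Y')$ (John, 1948). Hence one pass preserves $\max_x|\langle e(x),q\rangle|$ within a factor $d$, using $O(d^6b^3)$ chunks.
- **Diversity.** The largest Gram determinant of $k$ vectors has a composable coreset of size $\tilde O(k)$ and loss $\tilde O(k)^k$ (Indyk et al., 2020, Theorem 1.3). Hence one pass achieves loss $\tilde O(k)^{2k}$ with $\tilde O(k^3)\,b^3$ chunks.

### 5.3 EFFICIENCY ANALYSIS

An update takes $2^{O(mb)}$ time once the closures have been tabulated, and it applies $C$ to sets of chunks that may never have arrived. Theorem 2 is therefore a result about memory, and we do not propose it as a practical procedure. Neither the dependence on $b$ nor the superpolynomial time can be removed in general.

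**Proposition 1.** *Fix a rational $\alpha>1$ and an integer $t\ge1$.*

*(a) For every $s$, there are a retrieval utility on a finite universe, with a $(t+1,\alpha)$-selector, and a distribution over streams and queries on which every selection algorithm retaining at most $s$ chunks loses a factor $\alpha^t$ with probability at least $3/4$.*

*(b) Assume that pseudorandom generators secure against polynomial-size circuits exist, and fix $a\ge1$. For polynomial-time selection algorithms and $s=\lambda^a$, the conclusion of (a) holds with probability $3/4-o(1)$ as $\lambda\to\infty$, on instances with $b=O(\lambda)$, streams of length $\mathrm{poly}(\lambda)$, and a polynomial-time score and selector.*

The proof is in Appendix E.

## 6 CONCLUSION

Whenever a history can be summarized composably with loss $\alpha$, original chunks achieve the same loss under full access. They achieve $\alpha^2$ in one pass, with memory that does not grow over time, and no smaller loss is possible in general with polynomial memory.

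The theorem needs a selector that works on all subsets of the universe, and a utility that is fixed in advance. In particular, it does not cover a coverage objective whose reference set is the stream itself. It remains open which natural utilities admit an efficient version, and whether the memory can be made nearly linear in $m$.

# APPENDIX

## A ANALYSIS OF FULL-ACCESS SELECTION

Fix an $(\ell,\alpha)$-summarizer. Say that $S\subseteq\mathcal U$ *shadows* $x$ if there are sets $P\subseteq S$ and $P'\subseteq\mathcal U$ with $x\in P'$ and $E(P)=E(P')$. A set shadows its own elements, and enlarging a set preserves everything it shadows.

**Lemma 1.** *Every $Y\subseteq\mathcal U$ has a subset of size at most $2\ell b$ that shadows all of $Y$.*

*Proof.* In any set $T$, at most $\ell$ elements $x$ fail to be shadowed by $T\setminus\{x\}$. Otherwise, take $\ell+1$ such elements. Two distinct subsets $P,P'$ of them have the same summary. After exchanging names if necessary, some $x$ lies in $P'\setminus P$. Then $P\subseteq T\setminus\{x\}$, so $T\setminus\{x\}$ shadows $x$, a contradiction.

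Now let $Y'\subseteq Y$ have at least $2\ell$ elements. Draw a uniform $2\ell$-subset $T$ of $Y'$ and a uniform $x\in T$, and put $S=T\setminus\{x\}$. The probability that $S$ does not shadow $x$ is at most $1/2$. Given $S$, the element $x$ is uniform in $Y'\setminus S$. Hence some $S\subseteq Y'$ of size $2\ell-1$ leaves at most half of $Y'$ unshadowed. If $|Y'|<2\ell$, then $S=Y'$ leaves nothing unshadowed.

Start with $Y'=Y$ and repeat this step on the unshadowed elements. Since $|Y|<2^b$, none remain after $b$ steps. Take the union of the chosen sets. □

*Proof of Theorem 1.* Let $C(Y)$ be the subset given by Lemma 1. Fix $Y_1,\ldots,Y_p$, not all empty, and a query, which we omit from the notation. For each $i$ and each $x\in Y_i$, choose $P_{i,x}\subseteq C(Y_i)$ and $P'_{i,x}\ni x$ with equal summaries. By monotonicity and (3),

$$\begin{aligned}F\Big(\bigcup_iY_i\Big)&\le F\Big(\bigcup_{i,x}P'_{i,x}\Big)\le\alpha\,\mathrm{Dec}\big((E(P'_{i,x}))_{i,x}\big)\\&=\alpha\,\mathrm{Dec}\big((E(P_{i,x}))_{i,x}\big)\le\alpha F\Big(\bigcup_{i,x}P_{i,x}\Big)\le\alpha F\Big(\bigcup_iC(Y_i)\Big).\qquad\square\end{aligned}$$

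## B ANALYSIS OF STREAMING-REFUTE

### B.1 FILTERS AND RETIREMENT

Between arrivals, the roots have distinct heights. An arrival that creates a leaf seals one node at each of the heights $0,1,\ldots,j^\ast$ in order, for some $j^\ast$. We record two consequences.

**(F1)** Once a node of height $j$ has been created, and until the end of that update, no root has height below $j$.

**(F2)** The weights $w_j$ are constant from the first offer to filter $j$ after its initialization or reset until step 1 of the next SEAL at height $j$ is complete.

To see (F2), note that the active nodes of height $j$ change only in steps 2 and 3 of a SEAL at height at least $j$. Any such change comes after filter $j$ has been reset in the same update, and before the next offer.

**Lemma 2.** *Let $A$ be a node of height $j$, and let $w^A$ be the weights $w_j$ used in step 1 of* SEAL$(A)$.

*(i) Every chunk offered to filter $j$ since its preceding initialization or reset lies in $\mathrm{cl}(V_A)$.*

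*(ii) The sets that fool $A$ have total $w^A$-weight at most $m\tau$.*

*Proof.* Write $\varphi=\varphi_{w^A}$. By (F2), all these offers were evaluated with $\varphi$. An accepted chunk $x$ has $\varphi(x\mid I_A)=0<\tau$. A rejected chunk had marginal value below $\tau$ with respect to a subset of $I_A$, so submodularity gives $\varphi(x\mid I_A)<\tau$. Thus every offered chunk lies in $G_A$. By (4), $G_A\subseteq\mathrm{cl}(V_A)$, which proves (i).

If $h$ fools $A$, then $I_A\subseteq\mathrm{cl}(h)$ and some $z\in V_A$ lies outside $\mathrm{cl}(h)$. So $w^A(h)$ is counted in $\varphi(z\mid I_A)$. Since $V_A\subseteq G_A$ and $|V_A|\le m$, the total weight of these sets is at most $\sum_{z\in V_A}\varphi(z\mid I_A)\le m\tau$. □

**Lemma 3.** *At every moment and every height $j$, at most $K$ nodes are active and $\sum_hw_j(h)\le2|\mathcal H|$. The node $D$ in step 3 of* SEAL *always exists, and it satisfies $V_D\subseteq\mathrm{cl}(h_D)$.*

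*Proof.* Suppose that the active nodes of height $j$ are $A_1,\ldots,A_k$ in order of creation, with $k\le K$. Let

$$u_i(h)=2^{|\{i'\le i\,:\ h\text{ fools }A_{i'}\}|},$$

so that $u_0\equiv1$ and $u_k=w_j$. A node never becomes active a second time, and its witnesses and proxy do not change while it is active. Hence $A_1,\ldots,A_{i-1}$ were all active when $A_i$ was sealed, and $u_{i-1}\le w^{A_i}$ pointwise. Lemma 2(ii) gives

$$\sum_hu_i(h)-\sum_hu_{i-1}(h)=\sum_{h\text{ fools }A_i}u_{i-1}(h)\le m\tau=\frac{|\mathcal H|}{K}.$$

Summing over $i$ yields $\sum_hw_j(h)\le2|\mathcal H|\le2^{mb+1}$. In particular, no $h$ fools more than $mb+1=K-1$ of these nodes.

When $k$ reaches $K$, the set $h$ computed in step 3 therefore fails to fool some active $D$. Retiring $D$ restores $k\le K-1$ before another node of this height is created. By induction, $k\le K$ always holds.

Finally, $h$ is the output of $C$ on a superset of $I_D$, so (4) gives $I_D\subseteq\mathrm{cl}(h)$. Since $h$ does not fool $D$, we have $V_D\subseteq\mathrm{cl}(h)$. □

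### B.2 APPROXIMATION ANALYSIS

**Lemma 4.** *After each update, every chunk seen so far is claimed by a root. Every node has height at most $b-1$.*

*Proof.* We assign each arrival to a root $A$ and maintain two conditions:

1. Its chunk lies in $R(A)$.
2. For every $j$ greater than the height of $A$, it has been offered to filter $j$ since that filter's latest initialization or reset.

A new arrival is offered to all filters. We assign it to a root that claims it, or else to its new leaf. Both conditions then hold.

Suppose that two roots of height $j-1$ receive a parent $A$. By condition 2 and Lemma 2(i), the chunks assigned to them lie in $\mathrm{cl}(V_A)$. By condition 1, they therefore lie in $R(A)$, and we reassign them to $A$. Resetting filter $j$, here or when $j=0$, preserves condition 2, because (F1) leaves no root of height below $j$.

Now consider retirement. Every node satisfies $R(D)\subseteq\mathrm{cl}(V_D)$. For an active leaf this follows from Lemma 2(i), and otherwise it holds by definition. Retiring $D$ replaces $R(D)$ by $\mathrm{cl}(V_D)$, so the claims of $D$ and its ancestors can only grow. The conditions are preserved.

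A chunk that has arrived once is thus claimed at all later arrivals and never creates a second leaf. Fewer than $2^b$ leaves are ever created. A node of height $j$ requires $2^j$ of them, so $j\le b-1$. □

**Lemma 5.** *For all $L\subseteq\mathcal U$, all $h_1,\ldots,h_p\in\mathcal H$ and all $q$,*

$$F\Big(L\cup\bigcup_i\mathrm{cl}(h_i);q\Big)\le\alpha\,F\Big(L\cup\bigcup_ih_i;q\Big).$$

*Proof.* Apply (2) to the finite collection consisting of the singletons of $L$ and all $Y$ with $C(Y)\in\{h_1,\ldots,h_p\}$. Its union is $L\cup\bigcup_i\mathrm{cl}(h_i)$. The union of its compressions is contained in $L\cup\bigcup_ih_i$. □

*Proof of Theorem 2.* Lemmas 3 and 4 show that the algorithm is well defined. Filters and leaves receive only the arriving chunk, witnesses come from filters, and replacements come from witnesses. Hence $M_t\subseteq M_{t-1}\cup\{x_t\}$.

At time $t$, let $L$ be the set of chunks in active leaves, and let $D$ range over the retired nodes still in the forest. Lemma 4 and the definition of claims give $X_t\subseteq L\cup\bigcup_D\mathrm{cl}(V_D)$. For every query,

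$$\begin{aligned}F(X_t;q)&\le F\Big(L\cup\bigcup_D\mathrm{cl}(V_D);q\Big)\\&\le\alpha F\Big(L\cup\bigcup_DV_D;q\Big)&&\text{by Lemma 5}\\&\le\alpha F\Big(L\cup\bigcup_D\mathrm{cl}(h_D);q\Big)&&\text{by Lemma 3}\\&\le\alpha^2F\Big(L\cup\bigcup_Dh_D;q\Big)&&\text{by Lemma 5}\\&\le\alpha^2F(M_t;q).\end{aligned}$$

This proves (6). The memory bound is proved next. □

### B.3 COMPLEXITY

Each acceptance raises $\varphi_j(I_j)$ by at least $\tau$, and Lemma 3 gives $\varphi_j\le2|\mathcal H|$. By (F2), every filter, and hence every witness set, has at most $2|\mathcal H|/\tau=2mK$ chunks.

There are $b$ filters and at most $bK$ active nodes. An active node holds at most $2mK+m+1$ chunks. A retired node in the forest is a root or a child of an active node, so there are at most $b+2bK$ of them. Each holds at most $2m$ chunks. The total is $O(bmK^2)=O(m^3b^3)$ chunks. At $b$ bits per chunk, and including the shape of the forest, the state has $O(m^3b^4)$ bits.

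## C PROOF OF THE LOWER BOUND

### C.1 THE UTILITY

Take a complete binary tree of depth $d$, and let $N=d^22^d$. A chunk is a pair $(i,a)$, where $i$ is a leaf and $a=(a_0,\ldots,a_{d-1})\in[N]^d$. Thus $|\mathcal U|=2^dN^d$, and we can take $b=O(d^2)$.

Chunks with the same leaf *beat* each other, and each chunk beats itself. Now let $i$ lie to the left of $i'$, with lowest common ancestor at depth $k$. Exactly one of $(i,a)$ and $(i',a')$ beats the other: the left chunk wins if $a_k=a'_k$, and the right chunk wins otherwise.

The queries are the chunks themselves, with score

$$r(x,z)=\begin{cases}1&\text{if }x=z,\\ \alpha^{-1}&\text{if }x\ne z\text{ and $x$ beats $z$},\\ \alpha^{-2}&\text{otherwise}.\end{cases}$$

**Lemma 6.** *This retrieval utility has a $(b,\alpha)$-selector.*

*Proof.* In every pair of chunks, at least one beats the other. By averaging, every nonempty set contains a chunk that beats at least half of it. Select such a chunk, remove everything it beats, and repeat. This gives $C(Y)\subseteq Y$ of size at most $b$ such that every element of $Y$ is beaten by an element of $C(Y)$.

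Let $Y\neq\emptyset$. If $z\in Y$, then $F(C(Y);z)\ge\alpha^{-1}$ and $F(Y;z)=1$. If $z\notin Y$, then $F(C(Y);z)\ge\alpha^{-2}$ and $F(Y;z)\le\alpha^{-1}$. This proves (2) for $p=1$, which suffices for retrieval. □

### C.2 THE HARD STREAMS

We use the following standard form of the Index lower bound.

**Lemma 7.** *Let $A$ be uniform in $\{0,1\}^n$, let $\sigma$ be uniform in $[n]$, and let $A,\sigma,W$ be independent. Let $\Pi$ be a function of $(A,W)$ with at most $2^S$ values. For each $e\in\{0,1\}$, conditioning on $A_\sigma=e$ changes the law of $(W,\Pi,\sigma)$ by at most $\sqrt{S/n}$ in total variation.*

*Proof.* Since the bits of $A$ are independent,

$$I(A_\sigma;W,\Pi,\sigma)=\frac1n\sum_{i}I(A_i;\Pi\mid W)\le\frac Sn\ \text{ bits}.$$

The left side is the average, over the two values of $e$, of the relative entropy of the conditional law from the unconditional one. Each is therefore at most $(2\ln2)S/n$ nats. Pinsker's inequality completes the proof. □

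*Proof of Theorem 3.* Draw the following independently and uniformly: a set $A_u\subseteq[N]$ and a value $\sigma_u\in[N]$ for each internal node $u$, and a bit $p_i$ for each leaf $i$.

The stream visits the leaves from left to right. If $p_i=0$, leaf $i$ contributes nothing. If $p_i=1$, it contributes, in lexicographic order, all chunks $(i,a)$ that satisfy the following for each ancestor $u$ of $i$, where $k$ is the depth of $u$:

- $a_k\in A_u$ if $i$ is in the left subtree of $u$;
- $a_k=\sigma_u$ if $i$ is in the right subtree of $u$.

Let $z_i=(i,a^\ast)$, where $a^\ast$ lists the values $\sigma_u$ along the path to $i$. Let $\Omega_i$ be the event that, for each ancestor $u$ of $i$, we have $\sigma_u\in A_u$ exactly when $i$ is in the left subtree of $u$.

**The gap.** Condition on $\Omega_i$. If $p_i=1$, then $z_i$ is in the stream, so $F(X;z_i)=1$.

If $p_i=0$, take any chunk $(i',a)$ of the stream. Then $i'\ne i$. Let $u$, at depth $k$, be the lowest common ancestor of $i$ and $i'$.

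- If $i'$ is on the left, then $a_k\in A_u$ while $a^\ast_k=\sigma_u\notin A_u$. Thus $a_k\ne a_k^\ast$, and the right chunk $z_i$ wins.
- If $i'$ is on the right, then $a_k=\sigma_u=a^\ast_k$, and the left chunk $z_i$ wins.

No chunk of the stream beats $z_i$, so $F(X;z_i)\le\alpha^{-2}$.

Let $\mu_e$ be the law of the algorithm's output when $i$ is uniform, the stream is conditioned on $\Omega_i$ and $p_i=e$, and the query is $z_i$. Since $1/\gamma>\alpha^{-2}$, the correct answers for $e=0$ and $e=1$ are disjoint. Hence

$$\mathrm{TV}(\mu_0,\mu_1)\ge1/3. \tag{7}$$

**Removing $\Omega_i$.** Suppose that the algorithm has $S$ bits of state and free access to its random coins. Fix $i$ and $e$. The event $\Omega_i$ consists of $d$ conditions on independent pairs $(A_u,\sigma_u)$. We remove them one at a time.

To remove the condition at $u$, let $W$ consist of the coins and all variables other than $(A_u,\sigma_u)$, under their current conditioning. Let $\Pi$ be the state after the last leaf of the left subtree of $u$. The stream up to that point does not depend on $\sigma_u$, so $\Pi$ is a function of $(A_u,W)$. The rest of the stream and the query do not depend on $A_u$, so the output is a function of $(W,\Pi,\sigma_u)$. By Lemma 7, removing this condition changes the output law by at most $\sqrt{S/N}$.

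Averaging over $i$, the law $\mu_e$ is within $d\sqrt{S/N}=\sqrt{S/2^d}$ of the output law $\nu_e$ obtained by conditioning only on $p_i=e$.

**Removing $p_i=e$.** Apply Lemma 7 to the string $(p_{i'})_{i'}$ and the uniform index $i$. Now $W$ consists of the coins and all pairs $(A_u,\sigma_u)$, and $\Pi$ is the final state. The output is a function of $(W,\Pi,i)$, so $\nu_0$ and $\nu_1$ are each within $\sqrt{S/2^d}$ of a common law.

Altogether, $\mathrm{TV}(\mu_0,\mu_1)\le4\sqrt{S/2^d}$. With (7), this gives $S\ge2^d/144$. □

## D PROOF OF COROLLARY 1

Let $F_{\rm rel}$ be the utility (1) with $g=0$, and let $C$ be the retrieval selector. For each cost $c\le B_q$, take the chunks of $Y$ with that cost, apply $C$, remove its output, and repeat for $\lfloor B_q/c\rfloor$ rounds in total. Let $C'(Y)$ be the union of all outputs. Then $|C'(Y)|\le mB_q(1+\ln B_q)$.

Fix $q$ and a feasible context $O\subseteq\bigcup_iY_i$. Drop its chunks of score zero, and keep those that lie in $\bigcup_iC'(Y_i)$. Any other chunk $x\in O\cap Y_i$, of cost $c$, survived every round in $Y_i$. So $C'(Y_i)$ contains $\lfloor B_q/c\rfloor$ distinct chunks of cost $c$ with score at least $r(x,q)/\alpha$. Since $O$ has at most $\lfloor B_q/c\rfloor$ chunks of that cost, each such $x$ can in turn be replaced by one that is not yet used. The new context is feasible and keeps at least a $1/\alpha$ fraction of the relevance. Thus $C'$ satisfies (2) for $F_{\rm rel}$.

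Run STREAMING-REFUTE with $C'$ alongside the algorithm for $g$, and let $M$ be the union of their retained sets. If $O$ is optimal for $F(X_t;q)$, then

$$F(X_t;q)=g(O)+\sum_{x\in O}r(x,q)\le\frac1\rho F(M;q)+\alpha^2F(M;q).$$

The first term is absent when $g=0$. □

## E PROOF OF PROPOSITION 1

**The utility.** Let $Z$ be the least power of two with $Z\ge4ts$. Take a tree of depth $t$ whose nodes at depth $j<t$ have $Z^{2^j}$ children. There are $Z^{2^j-1}$ nodes at depth $j$. List the internal nodes in postorder as $u_1,\ldots,u_T$. For a leaf $x$, the internal nodes whose leaves all lie strictly to the left of $x$ form a prefix $u_1,\ldots,u_{i(x)}$ of this list.

We use keys $k_0,\ldots,k_T$, where $k_i$ determines both $k_{i-1}$ and a marked edge $\sigma_i$ from $u_i$ to one of its children.

- For (a), let $k_i=(\sigma_1,\ldots,\sigma_i)$.
- For (b), keys have $\lambda$ bits. Apply a length-doubling pseudorandom generator to $k_i$. The first half of the output is $k_{i-1}$, and a prefix of the second half specifies $\sigma_i$. This is possible for large $\lambda$, because the tree has polynomial size.

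A query is a key $k_T$, which determines all keys and marks. A chunk is a pair $(x,k)$, where $x$ is a leaf and $k$ is a possible value of $k_{i(x)}$. Its score is $\alpha^t$ if $k\ne k_{i(x)}$. Otherwise its score is $\alpha^v$, where $v$ is the number of marked edges on the path to $x$. In (b), we have $b=\lambda+O(\log\lambda)$.

**The selector.** Given $Y\ne\emptyset$, select a chunk $(y,k)$ whose leaf is rightmost. It has the largest possible score on every query with $k_{i(y)}\ne k$. On all other queries, $k$ determines the keys and marks with index at most $i(y)$. If some chunk of $Y$ disagrees with these keys, it has the largest possible score on all those queries. In that case, select it and stop.

Otherwise, group the remaining chunks by the lowest common ancestor $u$ of their leaf and $y$. There are at most $t$ groups. Within a group, the edges above $u$ are shared, and the marks below the children of $u$ are determined by $k$. Only the edge leaving $u$ remains. Select from each group a chunk with the most marks below the children of $u$. Its score is within a factor $\alpha$ of the best in its group. This gives a $(t+1,\alpha)$-selector. In (b), both the score and the selector run in polynomial time.

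**The stream.** Draw $k_T$ uniformly, present $(x,k_{i(x)})$ for all leaves from left to right, and ask the query $k_T$. The leaf reached by following the marks has score $\alpha^t$.

Let $\mathcal E_i$ be the event that, just after processing the last leaf of $u_i$, the algorithm retains a chunk below the edge $\sigma_i$. The stream up to that moment is computable from $k_{i-1}$. In (a), $\sigma_i$ is uniform and independent of $k_{i-1}$, so $\Pr[\mathcal E_i]\le s/Z^{2^j}$ when $u_i$ has depth $j$.

In (b), a hybrid argument over at most $T$ applications of the generator shows that $(k_{i-1},\sigma_i)$ is computationally indistinguishable from a uniform pair. The event $\mathcal E_i$ can be tested in polynomial time from this pair, by simulating the algorithm. The same bound therefore holds up to a negligible term.

Summing over all internal nodes,

$$\Pr\Big[\bigcup_i\mathcal E_i\Big]\le\sum_{j<t}Z^{2^j-1}\frac{s}{Z^{2^j}}=\frac{ts}{Z}\le\frac14,$$

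with an additional $o(1)$ in (b). Each chunk arrives once, and a selection algorithm cannot recover it after discarding it. So if no $\mathcal E_i$ occurs, no chunk retained at the end has a marked edge on its path. Every retained chunk then has score $1$, and the loss is at least $\alpha^t$. □
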